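# LLM Query Scheduling with Shared Prefixes and Unknown Decoding Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language model (LLM) services have two latency targets: time-to-first-token (TTFT) and time-per-output-token (TPOT). Queries with a common prefix are cheaper to decode together, but the scheduler does not know how long any of them will decode. We study this problem on one instance where a batch reads each shared prefix once, pausing a query is free, and computed key-value entries are never discarded.

Suppose some offline schedule delivers the $k$-th token of every query within $T+(k-1)\tau$ of its arrival, where $0<\tau\le T$. We give two deterministic online schedulers that know $T$ and $\tau$ but no output lengths. One meets the same deadlines with a constant factor more speed. The other runs at speed $1+\epsilon$ and meets them up to a factor polynomial in $1/\epsilon$. Neither bound depends on the prefix tree or the output lengths.

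For maximum end-to-end latency, we show that the optimal deterministic competitive ratio at speed $1+\epsilon$, for $0\le\epsilon\le1$, is $\Theta(\min\{h,\log 2\rho,1/\epsilon\})$. Here $h$ is the height of the radix tree. The parameter $\rho$ is the largest read cost of a batch arriving within one latency window, divided by the cost of reading the model weights.

## 1 Introduction

Shared prefixes make the cost of serving a query depend on the queries served with it. A scheduler can save work by holding a query until related ones arrive, but the wait uses up part of its latency budget. Dexter et al. [6] formalized this conflict for the prefill stage under RadixAttention [18]. They proved that deciding whether a TTFT constraint can be met is NP-hard, and they analyzed the $k$-LPM scheduler on shuffled queues of two-level prompts. Their model omits decoding, and therefore TPOT. They list non-constant decoding length as an open direction.

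Decoding changes the problem in two ways. First, a prefix is read again for every output token. Prefix-aware kernels [12, 17] read it once per batch, so the saving depends on which queries decode at the same time. Second, a query's length is revealed only when it finishes. The scheduler can see that two queries share a long document, but it cannot tell whether aligning them will save one read or thousands.

We show that both latency targets can still be met with a constant factor more speed, for arbitrary arrival times, prefix trees and output lengths. We also determine, up to constants, the cost of unknown lengths for maximum latency when no extra speed is available.

### 1.1 Contributions

All results concern deterministic schedulers in the model of Section 2: one instance, free pausing, no eviction, and TPOT measured by cumulative token deadlines.

- In Section 3, we prove that no online scheduler meets the latency targets within a constant factor without extra speed. At speed $1+\epsilon$, the factor must be $\Omega(1/\epsilon)$ (Theorem 1).
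- In Section 4, we consider any feasible targets $(T,\tau)$ with $0<\tau\le T$, given to the scheduler. They can be met exactly at constant speed (Theorem 2). At speed $1+\epsilon$, we achieve TTFT $O(T/\epsilon+\tau/\epsilon^6)$ and TPOT $O(\tau/\epsilon^5)$ (Theorem 3). Both results extend to a memory limit on each batch, provided single queries are small relative to that limit (Corollary 4).
- In Section 5, we give a parameter-free scheduler for maximum end-to-end latency that is $O(\min\{h,\log2\rho\})$-competitive without extra speed (Theorem 5). This leads to the optimal ratio, up to constants, at every speed between 1 and 2 (Corollary 6). If output lengths and the optimal latency are known, the ratio is at most 15 (Proposition 7).

### 1.2 Related work

The closest theoretical result is due to Guo et al. [10]. With one-token outputs and only read costs, our maximum latency problem is essentially their uncapacitated food delivery problem on trees, for which they obtain a constant competitive ratio. Proposition 7 extends their bundling rule to known lengths, and Theorem 1 rules out an extension to unknown lengths. We also use two other ideas found in their paper: long batching rounds give ratio $O(1/\epsilon)$ at speed $1+\epsilon$, and repeating an instance turns a small loss into a large backlog.

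One-token outputs on a star correspond to broadcast scheduling, where FIFO is 2-competitive for maximum response time [4, 5]. On trees with arbitrary deadlines or delay costs, minimizing total cost is multi-level aggregation. The guarantees in [1, 3] for that problem grow linearly with the depth. Unknown processing times with setups are studied in [14] for maximum flow time and in [13] for makespan. In those models, a setup is not paid again for every unit of progress.

Our youngest-first priority recalls the LAPS scheduler of Edmonds and Pruhs [7]. The stopping rule in Section 5 is a form of region growing [2].

In LLM serving, Jaillet et al. [11] study total latency under a memory constraint, and Feng et al. [8, 9] give guarantees for unknown output lengths. Our focus differs in having shared read costs and a deadline for every token. Rathi et al. [15] show experimentally that grouping queries by prefix improves decode throughput. A cumulative TPOT objective close to ours is used in [16].

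### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $1/0=\infty$. The symbol $\log$ denotes the base-two logarithm.

## 2 Computational model of shared decoding

**Definition 1 (Query stream).** A stream is a finite collection $\mathcal Q=(\mathbf x_i,t_i,o_i)_i$ of prompts $\mathbf x_i$, arrival times $t_i\ge0$ and integer output lengths $o_i\ge1$.

Form the trie of the prompts, with one edge per token. Add an edge $e_0$ above the root to represent the model weights. A query *uses* $e_0$ and the edges spelling its prompt. Let $\mathcal Q_e$ be the set of queries using edge $e$, and let $E(B)$ be the set of edges used by a set $B$ of queries.

Each edge has a read cost $w_e\ge0$ and a prefill cost $c_e\ge0$. Put $w_0=w_{e_0}$ and $W(B)=\sum_{e\in E(B)}w_e$.

**Definition 2 (Instance computation).** The instance executes one *pass* at a time, without interruption. A pass takes a batch $B$ of arrived, unfinished queries and produces one token for each. If query $i$ produces its $k_i$-th token, the work of the pass is

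$$
W(B)+\sum_{i\in B}(\alpha+\beta k_i)+\sum_{\substack{e\in E(B)\\ e\text{ in no earlier pass}}}c_e ,
$$

where $\alpha,\beta\ge0$. At speed $s$, the duration is the work divided by $s$.

The first term reads the weights and the distinct prompt tokens. The second covers each query's own computation and its attention to its own output. The third is prefill. Since $c_e$ may depend on depth, quadratic attention cost is allowed.

An *online* scheduler learns a prompt and its costs on arrival. It learns $o_i$ only when query $i$ finishes.

**Definition 3 (Latency constraints).** A schedule *meets* $(T,\tau)$ if token $k$ of every query $i$ is complete by time $t_i+T+(k-1)\tau$. A stream is *$(T,\tau)$-feasible* if some offline schedule meets $(T,\tau)$ at speed 1.

The case $\tau=0$ bounds end-to-end latency. For that case we assume $w_0>0$ and use two parameters:

- The height $h$ is the largest number of distinct sets $\mathcal Q_e$ along one query's path.
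- The ratio $\rho=\rho(T)$ is the largest value of $W(B)/w_0$ over sets $B$ arriving within an interval of length $T$.

All our algorithms are compared with the offline schedule through one inequality. Given integers $0\le\ell_i\le o_i$, give each query with $\ell_i>0$ the *window* $[t_i,t_i+T+\ell_i\tau]$. Define

$$
\nu_e(\ell)=\max\Big\{\sum_{i\in J}\ell_i : J\subseteq\mathcal Q_e\text{ has pairwise disjoint windows}\Big\},
\qquad P(k)=\alpha k+\tfrac12\beta k(k+1).
$$

**Lemma 1.** *Suppose the stream is $(T,\tau)$-feasible and all windows lie in $[a,a']$. Let $E'$ consist of the edges used by some query with $\ell_i>0$ and by no query arriving before $a$. Then*

$$
\sum_e w_e\nu_e(\ell)+\sum_iP(\ell_i)+\sum_{e\in E'}c_e\le a'-a .
$$

*Proof.* In a feasible schedule, the first $\ell_i$ passes containing $i$ lie inside its window. Disjoint windows contain different passes, so $e$ is read at least $\nu_e(\ell)$ times within $[a,a']$. The token costs $P(\ell_i)$ and the first use of each edge in $E'$ are also paid within this interval. ∎

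For $\tau=0$, the lemma gives $\rho\le2T/w_0$.

### 2.1 Batch size and prefix cache

Our model complements that of [6] and does not contain it. Their model keeps only the last prompt and charges for recomputing others. Ours keeps every computed prefix and charges for reading it during decoding.

Definition 2 places no limit on a batch. Corollary 4 adds such a limit for the results of Section 4. Storing a paused query remains free throughout.

## 3 Limits of online scheduling under latency constraints

Consider a sequence of queries in which each prompt extends the previous one and is five times as long. To serve the first query on time, the scheduler must form batches that stop somewhere along the sequence. The adversary then lengthens the output of the query just beyond each stopping point. The lost sharing with that query outweighs everything saved on the shorter prompts.

**Theorem 1.** *For every integer $K\ge2$ there is a $T$ with the following property. For every deterministic online scheduler of speed $1+\epsilon$, where $0\le\epsilon\le1/(20(K+6))$, some $(T,0)$-feasible stream forces a latency of at least $(K-1)T/8$. This holds even if $T$ is known. The stream has $w_e=1$, $c_e=\alpha=\beta=0$, $h\le K+1$, $\rho\le5^{K+8}$ and all $o_i\le T$.*

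*Proof.* Set $L_j=5^{j+3}$, $\Delta=100L_K$ and $T=8\Delta$. The stream has $40K$ phases, each using fresh symbols.

*Query construction.* In a phase starting at time $\sigma$, two queries arrive at $\sigma+(j-1)\Delta$ for each $j\in[K]$:

- A filler $f_j$ has one output token and an unshared prompt of length $\Delta-1$.
- A query $g_j$ has a prompt consisting of $L_j$ copies of a symbol reserved for this phase.

Call a pass *early* if it contains some $g_j$ of this phase, starts before $g_K$ arrives, and the previous early passes have read fewer than $\Delta$ tokens of the $g$-prompts in total. The adversary lets no $g_j$ finish in an early pass.

Let $p_j$ count the early passes containing $g_j$. Let $\lambda_j$ count those in which $j$ is the largest $g$-index. The early passes read

$$
Z=\sum_{j<K}\lambda_jL_j\le1.01\Delta
$$

tokens of the $g$-prompts. Choose $J$ to be the odd or the even indices in $[K-1]$ so that $Z_J=\sum_{j\in J}\lambda_jL_j\ge Z/2$. Once no further early pass is possible, fix the output length of $g_j$ to be

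$$
p_j+1+\lambda_{j-1}\mathbf 1[j-1\in J].
$$

*Offline schedule.* Replace each early pass, with largest index $j$, as follows. If $j\notin J$, run its $g$-members separately. If $j\in J$, run the pair $\{g_j,g_{j+1}\}$ and run its other $g$-members separately. Finally, run every $g_j$ once more on its own. These passes produce exactly the required tokens.

Since $\sum_{1\le i<j}L_i\le L_j/4$, the number $Y$ of prompt tokens they read satisfies

$$
Y\le\tfrac54Z+4Z_J+\tfrac54L_K\le5.32\Delta .
$$

Each pass reads at least 625 prompt tokens. Their total work $X$, including $e_0$, therefore satisfies $X\le Y+0.01\Delta\le6\Delta$.

For $j=1,\dots,K$, run $f_j$ and then the passes with largest index $j$. This $j$-th block starts no earlier than $\sigma+(j-1)\Delta$ and ends by $\sigma+j\Delta+X$. Query $g_j$ appears only in blocks $j$ and $j+1$, so every latency is at most $2\Delta+X\le T$.

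Start the next phase at $\sigma+K\Delta+X$, when this schedule ends. The stream is then $(T,0)$-feasible. The bounds on $h$ and $o_i$ follow from the construction, and $\rho\le2T\le5^{K+8}$.

*Online cost.* If $Z<\Delta$ in some phase, then $g_1$ is unfinished when $g_K$ arrives, which proves the claim. Assume therefore that $Z\ge\Delta$ in every phase.

For $j\in J$, query $g_{j+1}$ needs at least $\lambda_j$ passes after the early ones. Each reads the prompt positions in $(L_{j-1},L_{j+1}]$, and these ranges are disjoint for different $j\in J$. The scheduler thus reads at least $Z+4.8Z_J$ tokens of the $g$-prompts. Moreover,

$$
Z+4.8Z_J-Y\ge0.8Z_J-0.25Z-0.0125\Delta\ge0.13\Delta .
$$

Add the fillers and use $K\le0.01\Delta$. The prompts of this phase alone cost at least $K\Delta+X+0.1\Delta$.

Let $D\le40K(K+6)\Delta$ be the total duration of the phases. The online work is at least $D+4K\Delta$, while $\epsilon D\le2K\Delta$. The last query therefore finishes no earlier than

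$$
\frac{D+4K\Delta}{1+\epsilon}\ge D+K\Delta ,
$$

and it arrived by time $D$. ∎

The same streams are $(T,1)$-feasible. A schedule meeting $(CT,C)$ on them has latency at most $2CT$, so $C\ge(K-1)/16$. The lower bound therefore also applies with a positive TPOT target.

## 4 Youngest-first scheduling algorithm

Putting every unfinished query in every pass fails at any fixed speed $s\ge1$. Take $J$ queries that share no cost and need one unit of work per token. Let query $j$ arrive $n_j$ time units before query 1, where

$$
n_1=0,\qquad o_j=\lceil sn_j\rceil+2,\qquad n_{j+1}=n_j+\sum_{i\le j}o_i .
$$

Always running the youngest query meets $(2,2)$, because each query is paused only for as long as it has already run. Under full batching, the first pass containing query 1 contains all $J$ queries and takes time $J/s$.

Our algorithm therefore favors young queries. It also limits their rate of progress, so that they are still decoding when later queries with the same prefix arrive.

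Fix a length $G$. *Cohort $m$* consists of the arrivals in $[(m-1)G,mG)$, and *epoch $m$* is the interval $[mG,(m+1)G)$. During epoch $m$, cohort $m'\le m$ has *age* $m-m'+1$.

> **Algorithm 1: Youngest-first.** Parameters $G,b,q$. In each epoch $m$:
>
> 1. Run $b$ passes on the unfinished queries of cohort $m$.
> 2. Choose a threshold $\theta\in\{0,1,2,\dots,\infty\}$ and run $q$ further passes. Each contains the unfinished queries of the cohorts to which it is *open*.
>
> The *planned work* of step 2 is its work if no query finishes during that step. Empty passes are skipped. There are two variants.
>
> - **Flat.** Every pass is open to ages at most $\theta$. Choose the largest $\theta$ whose planned work is at most $112T$.
> - **Ramp.** Pass $j\in[q]$ is open to ages at most $\theta j/q$. Choose the largest $\theta$ for which the work of step 1 plus the planned work is at most $(1+\epsilon)G$.

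### 4.1 Meeting both constraints exactly

**Theorem 2.** *Let $0<\tau\le T$. With $G=T/2$ and $b=q=\lceil T/\tau\rceil$, Flat at speed 231 meets $(T,\tau)$ on every $(T,\tau)$-feasible stream.*

The proof shows that a cohort and all younger cohorts have bounded demand on average. The cohort is therefore served in at least half of its epochs. We have not optimized the constant.

### 4.2 Using little extra speed

At speed $1+\epsilon$, almost all of the offline sharing must be preserved. A sharp threshold can repeatedly separate two queries that arrived close together. Under the ramp, queries of similar age receive nearly the same passes, wherever the threshold lies.

**Theorem 3.** *Let $0<\tau\le T$ and $0<\epsilon\le1$. With parameters depending only on $T,\tau,\epsilon$, Ramp at speed $1+\epsilon$ meets*

$$
\big(O(T/\epsilon+\tau/\epsilon^6),\ O(\tau/\epsilon^5)\big)
$$

*on every $(T,\tau)$-feasible stream. The implied constants are absolute.*

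Define the *footprint* of a pass as $W(B)-w_0+\beta\sum_{i\in B}k_i$. When all prompt and output tokens have the same read cost, this is proportional to the key-value memory used by the batch.

**Corollary 4.** *Suppose every pass, online or offline, must have footprint at most $M$. Suppose each query alone always has footprint at most $\epsilon M$, where $0<\epsilon\le1/4$. Then the guarantee of Theorem 2 is achievable at speed 474, and that of Theorem 3 at speed $1+7\epsilon$.*

Appendix A proves these three results.

## 5 Scheduling without extra speed

We now take $\tau=0$. At speed 1, any recurring loss can accumulate. We therefore look for batches whose cost is justified for every possible choice of the remaining output lengths. In this section, "unfinished" includes queries that have not yet arrived.

**Definition 4 (Safe batch).** Fix $F>0$ and a batch $S$. A query $i\in S\cap\mathcal Q_e$ is a *center* for $e$ if $S$ contains every unfinished $j\in\mathcal Q_e$ with $|t_j-t_i|\le F$. Let $\mu_e$ be the largest number of centers for $e$ whose arrivals are pairwise more than $2F$ apart. The batch is *$F$-safe* if

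$$
\sum_ew_e\mu_e\ge W(S).
$$

For $F\ge T$, each of these centers accounts for a separate offline read. An edge with two centers can thus pay for an edge with none.

Let $v$ be the earliest arrival of an unfinished query, and let $a_e$ be the earliest such arrival in $\mathcal Q_e$. We use two constructions.

**Closure batch.** Start with an oldest unfinished query. For every $e\in E(S)$, add all unfinished queries of $\mathcal Q_e$ arriving by $a_e+F$. Repeat until nothing changes. The *reach* of this batch is $\max_{e\in E(S)}a_e+F-v$.

**Cut batch.** Call $e$ *continuing* if an unfinished query of $\mathcal Q_e$ arrives in $(a_e+2F,a_e+3F]$. Let $H_u$ be the total read cost of continuing edges with $a_e\le v+uF$. Take the first $u\in\{0,4,8,\dots\}$ with $H_u\le2H_{u-4}$. The batch contains:

- all unfinished queries arriving by $v+uF$;
- for each non-continuing edge with $a_e\le v+uF$, all unfinished queries of $\mathcal Q_e$ arriving by $a_e+2F$.

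Its reach is $(u+3)F$.

Both batches contain, and depend on, only arrivals up to $v$ plus their reach.

> **Algorithm 2: Safe batching.** Whenever the instance is free at time $t$ and a query is waiting:
>
> 1. Consider the closure and cut batches for $F\in\{w_0,2w_0,4w_0,\dots\}$ whose reach is at most $(t-v)/2$.
> 2. Run one pass on such a batch with the largest $F$. If there is none, run one pass on an oldest query alone.

**Theorem 5.** *On every $(T,0)$-feasible stream, Algorithm 2 at speed 1 has maximum latency at most $(12\kappa+4)T$, where $\kappa=\min\{h,\,4\log\rho+23\}$. It does not need to know $T$, $h$ or $\rho$.*

**Corollary 6.** *Let $0\le\epsilon\le1$, and let $\mathrm{OPT}$ be the optimal offline maximum latency at speed 1. Over streams with height at most $h$ and $\rho(\mathrm{OPT})\le\rho$, the optimal deterministic competitive ratio at speed $1+\epsilon$ is*

$$
\Theta\big(\min\{h,\ \log2\rho,\ 1/\epsilon\}\big).
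$$

Theorem 1 holds even when $T$ is known. The next result therefore shows that hidden output lengths cause this growth.

**Proposition 7.** *If $T$ is known and each $o_i$ is revealed on arrival, a deterministic scheduler at speed 1 achieves maximum latency at most $15T$ on every $(T,0)$-feasible stream.*

Appendix B proves these three results.

## 6 Future work

For positive $\tau$, the best common relaxation of the two targets at speed $1+\epsilon$ lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^6)$. The least speed that meets them exactly is also open. Our constants are too large to guide provisioning, and we have not evaluated the algorithms experimentally.

Theorem 1 uses an adaptive adversary, so randomization may help. It would also be useful to charge for swapping paused queries, and to combine shared decoding with the eviction costs of [6].

## A Proofs for Section 4

Step 1 of Algorithm 1 reads edge $e$ exactly $\max_i\min\{o_i,b\}$ times, where $i$ ranges over the cohort's queries in $\mathcal Q_e$. It pays prefill only for edges used by no earlier cohort. Lemma 1 therefore gives

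$$
\text{work of step 1}\le G+T+b\tau. \tag{1}
$$

Step 2 pays no prefill.

### A.1 Proof of Theorem 2

We have $T\le q\tau\le2T$. By (1), an epoch needs at most $3.5T+112T=231G$ work, so its passes fit.

We claim that, for every $n\ge1$, step 2 is open to each cohort in at least half of its first $n$ epochs. We use induction on the last of these epochs.

Fix a cohort $m_0$ and put $m_2=m_0+n-1$. For $m_0\le m\le m_2$, let $D_m$ be the planned work in epoch $m$ of $q$ passes on all unfinished queries of cohorts $m_0,\dots,m$. Step 2 is open to $m_0$ whenever $D_m\le112T$. It thus suffices to prove $\sum_mD_m\le56nT$.

Let $n_i$ be the number of terms $D_m$ that include query $i$. If $n_i=0$, set $\ell_i=0$. Otherwise let $\ell_i$ be its number of tokens just before step 2 of the last such epoch. The induction hypothesis for its first $n_i-1$ epochs gives

$$
\max\{q,\ n_iq/2\}\le q+(n_i-1)q/2\le\ell_i\le nq .
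$$

All windows therefore lie in an interval of length $nG+T+nq\tau\le3.5nT$.

*Token costs.* Query $i$ contributes at most

$$
n_iq\big(\alpha+\beta(\ell_i+q)\big)\le2\ell_i(\alpha+2\beta\ell_i)\le8P(\ell_i).
$$

*Read costs.* The $n_i$ epochs of query $i$ lie inside its window, since $(n_i+1)G\le T+\ell_i\tau$. That window has length at most $2\ell_i\tau$.

Any finite family of closed intervals has a disjoint subfamily covering at least half of its union: take a minimal subcover and the better of its two alternating subfamilies. The windows of $\mathcal Q_e$ therefore have a union of length at most $4\tau\nu_e(\ell)$. Hence $e$ is read at most $4q\tau\nu_e(\ell)/G\le16\nu_e(\ell)$ times in $\sum_mD_m$.

Lemma 1 now gives $\sum_mD_m\le16\cdot3.5nT=56nT$, proving the claim.

After $n$ epochs, a query has finished or produced at least $q+nq/2$ tokens. For token $k$, take the least $n\ge1$ with $q+nq/2\ge k$. Then $(n-1)q/2\le k-1$. The token is complete by

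$$
t_i+(n+1)G=t_i+T+(n-1)T/2\le t_i+T+(k-1)\tau .\qquad∎
$$

### A.2 Proof of Theorem 3

Set

$$
\delta=\frac1{\lceil50/\epsilon\rceil},\quad
q=\max\{\delta^{-3},\lceil\delta^2T/\tau\rceil\},\quad
b=\frac q\delta,\quad
\Lambda=\frac q{\delta^2},\quad
G=\frac{2\Lambda\tau}{\delta}.
$$

Then $G=O(T/\epsilon+\tau/\epsilon^6)$. Since $T\le\Lambda\tau$, a window for $\ell$ tokens has length

$$
T+\ell\tau\le\delta G\max\{1,\ell/\Lambda\}. \tag{2}
$$

By (1), step 1 needs at most $(1+\delta)G$ work, so $\theta=0$ is always allowed. Planned work is nondecreasing in $\theta$ and eventually equals its value at $\infty$. The algorithm is therefore well defined, and every epoch fits at speed $1+\epsilon$.

In a fixed epoch, let $y(a)$ count the step-2 passes open to age $a$. It is zero for $a>\theta$. Otherwise it lies between $q(1-a/\theta)$ and $q(1-a/\theta)+1$. Consequently,

$$
0\le y(a)-y(a+d)\le1+q\min\{1,d/a\}\qquad(d\ge0). \tag{3}
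$$

The *charged passes* of an epoch are its step-1 passes as executed and its step-2 passes as planned. Their total work is its *charged work*.

**Lemma 2.** *If $\theta<\infty$, the epoch's charged work is at least $(1+\epsilon-5\delta)G$.*

*Proof.* Let $S$ be the unfinished queries of one cohort just before step 2. They have all produced the same number $k\ge b$ of tokens. Lemma 1 gives $kW(S)+|S|P(k)\le G+T+k\tau$. Since $q\le k$, adding this cohort to one more planned pass costs at most

$$
W(S)+|S|(\alpha+2\beta k)\le\frac{4(G+T+k\tau)}k\le\frac{4(G+T+b\tau)}b\le\frac{5G}b .
$$

Increasing $\theta$ by one adds at most one cohort to each pass, and so adds at most $5qG/b=5\delta G$ work. That increase would exceed the budget. ∎

The main claim is the following progress bound.

> **(P)** For every cohort $m_0\ge1$ and every $n\ge1/\delta$, at least $\delta^2qn$ step-2 passes are open to that cohort in epochs $m_0,\dots,m_0+n-1$.

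We prove (P) by induction on the last epoch. The next lemma shows that earlier progress prevents wasted work. Cohorts with nonpositive indices are empty.

**Lemma 3.** *Let $m_1\le m_2$ and $N=m_2-m_1+1$. Suppose (P) holds for ranges ending before epoch $m_2$. Delete cohorts older than $m_1$ from all charged passes. The remaining charged work in epochs $m_1,\dots,m_2$ is at most $(1+11\delta)NG$.*

*Proof.* Consider only cohorts $m_1,\dots,m_2$. Let $\ell_i$ be the number of tokens query $i$ has produced by the end of epoch $m_2$. Since $\ell_i\le b+qN\le\Lambda N$, (2) and Lemma 1 give

$$
\sum_ew_e\nu_e(\ell)+\sum_iP(\ell_i)+(\text{charged prefill})\le(1+\delta)NG. \tag{4}
$$

A query appears in at most $q$ charged passes after finishing, and this happens only if $\ell_i\ge b$. It therefore appears in at most $(1+\delta)\ell_i$ charged passes. Its charged token cost is at most $(1+\delta)^2P(\ell_i)$.

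It remains to count the reads of a fixed edge $e$.

*Forming groups.* While $\mathcal Q_e$ contains an ungrouped query with $\ell_i>\Lambda$, choose one with the largest $\ell_i$ as a *leader*. Write $\ell$ for this value and $m$ for its cohort, and put $R=\lceil\delta\ell/\Lambda\rceil$. Its group consists of all ungrouped queries of $\mathcal Q_e$ in cohorts $m-R,\dots,m+R$.

Since $\ell>\Lambda$, we have $R\le\ell/\Lambda$. Hence

$$
Rb\le\delta\ell,\qquad Rq\le\delta^2\ell .
$$

Every query that remains ungrouped has $\ell_i\le\ell$ and arrives more than $RG$ from the leader. By (2), its window is disjoint from the leader's.

*Passes used by one group.* Epochs $m-R,\dots,m+R$ contain at most $(2R+1)(b+q)\le4\delta\ell$ charged passes.

Suppose the group also appears later, for the last time in epoch $m+R+n'\le m_2$. Some member is unfinished just before step 2 of that epoch. It has already been eligible for at least $n'$ epochs and has produced at most $\ell$ tokens. By (P),

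$$
n'\le\max\{1/\delta,\ \ell/(\delta^2q)\}=\ell/(\delta^2q).
$$

In particular, $n'\le\delta\ell$ and $n'/R\le\delta^{-5}$.

For $a\in[n']$, let $y_a$ and $y'_a$ count the step-2 passes open to cohorts $m+R$ and $m-R$, respectively, in epoch $m+R+a$. The group appears in at most $y_a$ passes of that epoch. For $a<n'$, the unfinished member produced a token in every pass counted by $y'_a$. Thus $\sum_ay'_a\le\ell+q$. By (3),

$$
\sum_{a=1}^{n'}(y_a-y'_a)
\le n'+q\sum_{a=1}^{n'}\min\{1,2R/a\}
\le\delta\ell+2Rq\big(1+5\ln(1/\delta)\big)
\le2\delta\ell .
$$

The last inequality uses $Rq\le\delta^2\ell$ and $\delta\le1/50$. As $q\le\delta\ell$, the group appears in at most $(1+7\delta)\ell$ charged passes altogether.

*Ungrouped queries.* In each cohort with ungrouped queries of $\mathcal Q_e$, choose one with the largest $\ell_i$ as its *representative*. Within a cohort, the sets of charged passes containing individual queries are nested. These ungrouped queries therefore use at most $(1+\delta)\ell_i$ passes together.

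The leaders, together with the representatives whose windows stay inside their own cohort's arrival interval, have pairwise disjoint windows. Their values $\ell_i$ sum to at most $\nu_e(\ell)$.

Any other representative in cohort $m$ has $\ell_i\le\Lambda$ and a window containing $mG$. By (2), this window lies in $[mG-\delta G,mG+\delta G]$. Applying Lemma 1 to that interval shows that, summed over all edges, the terms $w_e\ell_i$ for these representatives total at most $2\delta G$ per cohort.

Combining these bounds with (4), the charged work is at most

$$
(1+7\delta)(1+3\delta)NG\le(1+11\delta)NG.\qquad∎
$$

*Inductive step for (P).* Put $m_2=m_0+n-1$, $g=\lceil\delta n\rceil\le2\delta n$ and $m_1=m_0-g$. Call an epoch $m\in[m_0,m_2]$ *bad* if its threshold is less than $m-m_1+1$.

A bad epoch involves only cohorts younger than $m_1$. By Lemmas 2 and 3, the number of bad epochs is at most

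$$
\frac{(1+11\delta)(n+g)}{1+\epsilon-5\delta}\le\frac{1+14\delta}{1+45\delta}\,n\le(1-2\delta)n .
$$

In each other epoch, cohort $m_0$ has some age $a\le n$, and $\theta\ge a+g$. At least $qg/(n+g)\ge\delta q/2$ passes are then open to it. There are at least $2\delta n$ such epochs, which proves (P).

Finally, the first $b$ tokens of query $i$ are complete by $t_i+2G$. For $k>b$, apply (P) with $n=\lceil k/(\delta^2q)\rceil\ge1/\delta$. Token $k$ is complete by

$$
t_i+(n+1)G\le t_i+2G+2k\tau/\delta^5 .
$$

Ramp therefore meets $(2G,\,4\tau/\delta^5)$. ∎

### A.3 Proof of Corollary 4

Define an auxiliary instance with no footprint limit. Set the read cost of $e_0$ to zero, and multiply $\beta$ and all other read costs by $1+w_0/M$. A pass of footprint at most $M$ costs no more than before, so the auxiliary stream is $(T,\tau)$-feasible. Simulate Algorithm 1 on it.

To execute a simulated pass of original footprint $\phi$, sort its prompts lexicographically. Cut this order greedily into $p$ batches of footprint at most $M$. Put $L=\epsilon M$. Every batch but the last has footprint greater than $M-L$.

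The queries using any one edge are consecutive in the order, so each cut duplicates at most one prompt. The total footprint is therefore at most $\phi+(p-1)L$, which gives $p-1\le\phi/(M-2L)$. The cost of the weights and footprints is at most

$$
pw_0+\phi+(p-1)L\le w_0+\frac{(1+w_0/M)\phi}{1-2\epsilon}.
$$

The remaining costs are unchanged. A nonempty simulated pass thus costs at most $w_0$ plus $1/(1-2\epsilon)$ times its auxiliary work.

If step 1 has $r\le b$ nonempty passes, some query has at least $r$ tokens. Feasibility of the original stream gives $rw_0\le T+b\tau$. If step 2 is nonempty, some query has more than $b\ge q$ tokens, so $qw_0\le T+b\tau$.

The extra work per epoch is therefore at most $2(T+b\tau)$. This is at most $12G$ for Flat and $2\delta G$ for Ramp. The required speeds are at most

$$
2\cdot231+12=474\qquad\text{and}\qquad\frac{1+\epsilon}{1-2\epsilon}+2\delta\le1+7\epsilon .
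$$

Every simulated epoch still finishes on time, which is all that the deadline arguments use. ∎

## B Proofs for Section 5

Throughout this appendix, $\tau=0$ and windows are $[t_i,t_i+T]$.

### B.1 Proof of Theorem 5

**Lemma 4.** *Let $S$ be $F$-safe for some $F\ge T$, and let $U\supseteq S$. Let $r_i$ be the remaining output length of $i\in U$, and put $r_i=0$ outside $U$. A pass on $S$ decreases $\sum_ew_e\nu_e(r)$ by at least $W(S)$.*

*Proof.* Let $r'=r-\mathbf 1_S$. Fix $e$ and take a family attaining $\nu_e(r')$. Extend it to a maximal family $J$ with disjoint windows among the queries of $\mathcal Q_e$ with $r_i>0$.

By maximality, each center arrives within $T$ of a member of $J$. That member belongs to $S$ by the definition of a center. Centers more than $2F$ apart give different members. Hence

$$
\nu_e(r)\ge\sum_{i\in J}r'_i+|J\cap S|\ge\nu_e(r')+\mu_e .
$$

Multiply by $w_e$, sum over edges, and use safety. ∎

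**Lemma 5.** *The closure and cut batches are $F$-safe. The closure batch has reach at most $hF$. If $F<2T$, the cut batch has reach at most $(4\log\rho+23)F$.*

*Proof.* **Closure.** For every edge in the batch, its oldest unfinished query is a center. This proves safety.

When processing an edge $g$ introduces a new edge $e$, we have $\mathcal Q_e\subsetneq\mathcal Q_g$ and $a_e\le a_g+F$. The initial edges have $a_e=v$. Thus every edge in the batch has $a_e\le v+(h-1)F$, which proves the reach bound.

**Cut.** Consider an edge $e$ of the batch.

- If $a_e\le v+(u-1)F$, its oldest unfinished query is a center.
- The same holds if $a_e\le v+uF$ and $e$ is not continuing.
- If $a_e>v+uF$, some $i\in\mathcal Q_e$ was added for a non-continuing edge $g$ with $a_g\le v+uF$. Both edges lie on the path of $i$, and $a_e>a_g$, so $\mathcal Q_e\subseteq\mathcal Q_g$. Every unfinished query of $\mathcal Q_e$ within $F$ of $i$ arrives by $a_g+3F$. Since $g$ is not continuing, it arrives by $a_g+2F$ and belongs to the batch. Thus $i$ is a center.

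Edges without a center therefore have total read cost at most $H_u-H_{u-1}$. A continuing edge with $a_e\le v+(u-4)F$ has two centers more than $2F$ apart: its oldest unfinished query and one arriving in $(a_e+2F,a_e+3F]$. By the choice of $u$,

$$
\sum_ew_e\mu_e\ge W(S)-(H_u-H_{u-1})+H_{u-4}\ge W(S).
$$

To bound $u$, suppose the stopping test fails at $0,4,\dots,4j$, where $j\ge1$. Failure at zero means that some edge with $a_e=v$ is continuing. Then $e_0$ is continuing too, so $H_0\ge w_0$. Repeated failure gives

$$
H_{4j}-H_{4j-4}>2^{j-1}w_0 .
$$

The edges counted on the left are used by arrivals in an interval of length $4F<8T$. Their total read cost is at most $8\rho w_0$. Hence $j<\log\rho+4$, and the chosen $u$ is at most $4\log\rho+20$. ∎

We now bound the latency. Call $A=t-v$ the *delay* of a pass starting at $t$, and put $A_0=4\kappa T$. Since $T\ge w_0$, one of the algorithm's scales lies in $[T,2T)$. By Lemma 5, every pass with delay at least $A_0$ is $F$-safe for some $F\ge T$.

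Every batch arrives within $[v,v+A/2]$, and all queries older than $v$ have finished. Lemma 1 bounds its work by $A/2+T$. A pass with delay below $A_0$ therefore ends by

$$
v+\tfrac32A_0+T. \tag{5}
$$

Now consider a pass with delay at least $A_0$. Let it end at $t_1$, and let $v_1$ be its value of $v$. Take the maximal run of passes ending with this one in which every delay is at least $A_0$. Let the run start at $t_0$, with oldest arrival $v_0$.

The algorithm never idles while a query waits. The run therefore has no idle time, and it immediately follows a pass with delay below $A_0$. Since $v$ is nondecreasing, (5) gives $t_0-v_0\le\frac32A_0+T$.

Every batch of the run lies in the set $U$ of arrivals in $[v_0,(v_1+t_1)/2]$. By Lemma 4, the run's read cost is at most $\sum_ew_e\nu_e(o|_U)$. Its token cost is at most $\sum_{i\in U}P(o_i)$. It pays prefill only for edges used by no query arriving before $v_0$. Lemma 1 gives

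$$
t_1-t_0\le\frac{v_1+t_1}2-v_0+T .
$$

Rearranging, $t_1-v_1\le2(t_0-v_0)+2T\le3A_0+4T$. Any query finishing in this pass arrived no earlier than $v_1$. Together with (5), this proves the theorem. ∎

### B.2 Proof of Corollary 6

A faster instance can imitate Algorithm 2, so Theorem 5 gives the bound $O(\min\{h,\log2\rho\})$.

For $\epsilon>0$, we can instead work in rounds. Each round takes all waiting queries and runs them together until they finish. If a round lasts $D$, Lemma 1 shows that the next lasts at most $(D+T)/(1+\epsilon)$. The first round, and any round after an idle period, lasts at most $T/(1+\epsilon)$. By induction, every round lasts at most $T/\epsilon$, so latency is at most $2T/\epsilon$.

For the lower bound, apply Theorem 1 with the largest $K$ satisfying $K+1\le h$, $5^{K+8}\le\rho$ and $20(K+6)\epsilon\le1$. If no $K\ge2$ qualifies, the claimed bound is a constant, and a single query gives ratio at least $1/2$. ∎

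### B.3 Proof of Proposition 7

We apply the bundling rule of [10] separately at each output length. Let $R_m$ be the block of arrivals in $[2mT,2(m+1)T)$, and put $R_{m,k}=\{i\in R_m:o_i\ge k\}$.

For odd $m$, start a batch $B_{m,k}$ with $R_{m,k}$. For even $m$, assign each $i\in R_{m,k}$ to $B_{m-1,k}$ or $B_{m+1,k}$, according to whether $E(R_{m-1,k})$ or $E(R_{m+1,k})$ contains more of its path. Break ties toward $m-1$. Each query belongs to exactly $o_i$ batches.

The batches with index $m$ are known at time $2(m+3)T$. Release them then, and run one pass on each nonempty batch in release order.

Fix $e$ and $k$, and choose a witness for every $B_{m,k}$ using $e$. If possible, take it from $R_{m,k}\cap\mathcal Q_e$. Otherwise take a member of $B_{m,k}\cap\mathcal Q_e$ from an adjacent even block.

In the second case, neither odd neighbor of that block uses $e$ at level $k$. All its level-$k$ queries in $\mathcal Q_e$ then have the same two matches and join the same batch. Witnesses for different $m$ therefore lie in distinct, nonadjacent blocks and arrive more than $2T$ apart.

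Fix odd $m_1\le m_2$ and put $U=R_{m_1-1}\cup\dots\cup R_{m_2+1}$. Scan $U\cap\mathcal Q_e$ by decreasing output length, keeping a query if its window is disjoint from those already kept. Each level-$k$ witness arrives within $T$ of a kept query with $o_i\ge k$, and different witnesses at that level give different kept queries.

Summing over $k$, the batches with indices from $m_1$ to $m_2$ read $e$ at most $\nu_e(o|_U)$ times. All queries arriving before the blocks of $U$ have already been served. By Lemma 1, the total work of these batches is at most $2(m_2-m_1)T+7T$.

Choose $m_1$ to be the index that starts the busy period containing the batches of $m_2$. Those batches finish by

$$
2(m_1+3)T+2(m_2-m_1)T+7T=2m_2T+13T .
$$

Their queries arrived no earlier than $2(m_2-1)T$, so every latency is at most $15T$. ∎
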